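# Operators with k Arguments Reduce Teams of k Learners to Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract** Ott and Stephan proved that a class of recursive functions is learnable by enumeration iff one Ex-learner identifies all its images under primitive recursive operators. This theorem is extended to teams and probabilistic learners, with optimal bounds. If $n$ Ex-learners identify the images under operators with $k$ arguments, then the images under unary operators are covered by one enumerable family and $\lfloor (n-1)/k\rfloor$ Ex-learnable classes. So every success probability above $1/(k+1)$ forces learnability by enumeration, while probability $1/(k+1)$ does not. For bounded classes, definitions by polynomial-time cases already force this collapse, which strengthens the theorem of Ott and Stephan even for one learner. Teams of BC-learners obey the same optimal bound. Finally, hyperrobust BC-learning is closed under union, whereas hyperrobust learning by teams of any fixed size $n\ge2$ is not.

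## 1 Introduction

Many classes in inductive inference are learnable only because their members carry their own programs. Bārzdiņš conjectured that nothing beyond learning by enumeration remains once learnability has to survive effective transformations of the data. Fulk [7] refuted this for the case where each general recursive operator may have its own learner, and Jain, Smith and Wiehagen [8] showed how much coding survives in that setting.

Ott and Stephan [12] therefore asked for a single learner for the class $[S]$ of all images of members of $S$ under primitive recursive operators. They called this *hyperrobust* learning. Their main theorem states that

> $[S]$ is Ex-learnable iff $S$ is in Num, that is, iff $S$ is contained in a uniformly recursive family of total functions.

They also showed that the conclusion fails for BC-learning and for teams of two Ex-learners. Later work on robust and uniformly robust learning is found in [4] and in the survey [9], which reproves the theorem above. No version of it for teams, or for success probability $1/2$ or less, seems to have been known.

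This paper shows that the advantage of teams depends on each operator seeing only one function of the class. Let $[S]_k$ consist of the images of $k$-tuples from $S$. The main result, Theorem 2.7, is that

> if $n$ Ex-learners together learn $[S]_k$, then $[S]$ is the union of a class in Num and $\lfloor (n-1)/k\rfloor$ Ex-learnable classes.

The theorem of Ott and Stephan is the case $n=k=1$. For $k=1$, which is their model, one member of every team can be replaced by enumeration. For $k\ge n$, the whole team can. In particular, Bārzdiņš' conjecture holds for every positive success probability on classes closed under binary operators. Theorem 2.9 obtains the collapse for bounded classes from much weaker operators, which neither move values nor compute with them. Section 3 shows that the bound is optimal for all $n$ and $k$. Section 4 determines the team sizes for which hyperrobust learning is closed under union. For one Ex-learner this closure is [12, Fact 4.1].

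The following notions are standard. A learner is a total recursive map from initial segments $f{\restriction}x=f(0)\dots f(x-1)$ to programs. It *BC-learns* $f$ if almost all its conjectures compute $f$. It *Ex-learns* $f$ if, in addition, the conjectures converge. A *team* learns a class if each function in the class is learned by some member [17]. The least size of such a team for $C$ is written $t_{\rm Ex}(C)$ or $t_{\rm BC}(C)$, and may be $\infty$. A statement which names no criterion is asserted for each of the two. A class is *learnable with probability $p$* if one probabilistic machine learns each of its members with probability at least $p$. Pitt [13] proved for both criteria that $t(C)\le n$ iff $C$ is learnable with some probability $p>1/(n+1)$.

A *predictor* is a partial recursive function $P$ on strings. It *errs* on $f$ at $y$ if $P(f{\restriction}y)\downarrow\ne f(y)$, and it *predicts* $f$ if $P(f{\restriction}y)\downarrow=f(y)$ for almost all $y$. Predictors and BC-learners are interchangeable [15]. A learner $M$ gives the predictor $\sigma\mapsto\varphi_{M(\sigma)}(|\sigma|)$, and a predictor $P$ gives the learner whose program copies $\sigma$ and then iterates $P$. Let ${\rm err}_P(\sigma)$ count the errors of $P$ on $\sigma$ which are visible within $|\sigma|$ steps. For recursion theory, see [11].

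## 2 General Results

All classes to be learned consist of total recursive functions, and classes named $S$, $A$ or $B$ are nonempty. The interleaving of $f_1,\dots,f_k$ is written $f_1\oplus\dots\oplus f_k$, and $\oplus$ is applied to classes elementwise. The zero function is written $0$.

**Definition 2.1** (a) An operator $\Theta$ is *primitive recursive* if $\Theta(f)(x)=\gamma(x,f{\restriction}\delta(x))$ for primitive recursive $\gamma,\delta$. Let $\Theta_0,\Theta_1,\dots$ list these operators by the derivations of $\gamma$ and $\delta$.

(b) $[S]=\{\Theta_i(f): i\ge0,\ f\in S\}$, and $[S]_k=[S\oplus\dots\oplus S]$ with $k$ summands.

(c) A class is *bounded* if some recursive $b$ dominates each member $f$, that is, $f(x)\le b(x)$ for almost all $x$.

The class $[S]$ contains all primitive recursive functions and is closed under finite variants. Composing operators gives
$$[[S]_j]_k=[S]_{jk}\qquad\text{and}\qquad [S]_{k+1}=[[S]_k\oplus S].$$
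Num is preserved by finite unions, by $\oplus$, by the map $S\mapsto[S]$ and by each general recursive operator.

The first fact extends [12, Theorem 2.4] to teams. As there, large values of the input serve as time for a diagonalization.

**Fact 2.2** *If a finite team learns $[S]$, then $[S]$ is bounded.*

**Proof** It suffices to consider predictors $P_1,\dots,P_n$. For a binary string $\rho$, let $D(\rho)$ be the set of $i$ such that $P_i$ is defined on some binary extension of $\rho$. Choose $\rho$ with $D=D(\rho)$ minimal. Then $D(\tau)=D$ for all binary $\tau\succeq\rho$. So from such a $\tau$ one can compute a proper binary extension ${\rm ext}(\tau)$ on which every $P_i$ with $i\in D$ errs at some position $\ge|\tau|$. Let $b(x)$ be the maximal running time of this computation on such strings of length $x$, with $b(x)=0$ for $x<|\rho|$.

Define $\Theta(f)$ bit by bit, starting with $\rho$. Suppose that the output so far is $\tau$ and that no bits are pending. Run ${\rm ext}(\tau)$ for $f(|\tau|)$ steps. If it halts, its new bits become pending and are output next. Otherwise output $0$. This operator is primitive recursive.

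Suppose that $f\in[S]$ and $f(x)\ge b(x)$ infinitely often. Then infinitely many runs halt, since otherwise a run is started at almost every $x$. So the $P_i$ with $i\in D$ err infinitely often on $\Theta(f)$, and the others are undefined on almost all its prefixes. This contradicts $\Theta(f)\in[S]$. ∎

Next, each member of a team is given a recursive *counter*, which does not decrease when the input is extended. For a predictor $P$ the counter is ${\rm err}_P$. For an Ex-learner, the counter at $\sigma$ is the number of $\tau\preceq\sigma$ at which the learner changes its mind or has a conjecture seen within $|\tau|$ steps to contradict $\tau$. A member is *stable* on $h$ if its counter is bounded along $h$. The following notation is used for a fixed team.

- $c(h)$ is the number of members which are stable on $h$.
- $J_j(\sigma)$ is the set of the $j$ members with the smallest counters at $\sigma$, ties being broken by index.
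- $\alpha_j(\sigma)$ is the $j$-th smallest counter at $\sigma$.

Thus $\alpha_j$ is nondecreasing along $h$, and it is bounded along $h$ iff $c(h)\ge j$. The next fact combines program amalgamation [6] with a counting argument of the kind used in [13, 14].

**Fact 2.3** *For every team of size $n$ there are learners $L_1,\dots,L_n$ such that, whenever the team learns $h$, one has $c(h)\ge1$ and $L_{c(h)}$ learns $h$.*

**Proof** A successful member is stable. If $j=c(h)$, then $J_j(\sigma)$ is the set of stable members for all long $\sigma\prec h$. A stable Ex-learner converges to a program for a subfunction of $h$. So, for Ex, let $L_j(\sigma)$ be the canonical program which runs the conjectures of $J_j(\sigma)$ in parallel and returns the first answer. A stable predictor errs only finitely often. So, for BC, run the predictors in $J_j(\sigma)$ in parallel and return the first answer. ∎

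The central tool is a delayed diagonalization in the manner of Ladner [10] and Schöning [16]. Ott and Stephan pad the data with zeros. Here the padding is a function $g$ on which few members are stable, and the padded function inherits this property. Write $g_\sigma$ for $g$ with its first $|\sigma|$ values overwritten by $\sigma$.

**Theorem 2.4** *Let a team of size $n$ learn all finite variants of $g$, and let $c\le m$ on all of them, where $1\le m\le n$. Let $b$ be recursive. Then $\mathbb N$ can be divided into consecutive nonempty intervals $I_r=[x_r,x_{r+1})$, the index of the interval containing $y$ being computable from $y$ in polynomial time, such that the following holds.*

*Let $H$ be the set of functions which are dominated by $b$ and agree with $g$ on almost all even-numbered or on almost all odd-numbered intervals. Then*

(a) *$c(h)\le m$ for all $h\in H$;*

(b) *for an Ex-team, $\{h\in H: c(h)=m\}$ is in* Num.

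**Proof** Let $x_0=0$. Stage $r$ considers the finite set $\Sigma_r$ of strings $\sigma$ of length $x_r$ with $\sigma(y)\le b(y)+r$ for all $y<x_r$. For each $\sigma\in\Sigma_r$ it searches for a string $\tau$ with $\sigma\preceq\tau\prec g_\sigma$ such that

1. $m=n$ or $\alpha_{m+1}(\tau)\ge r$;
2. in the case of Ex, the conjecture at $\tau$ of some member of $J_m(\tau)$ computes $\sigma(y)$ within $|\tau|$ steps for each $y<x_r$.

All long prefixes of $g_\sigma$ satisfy condition 1, since $c(g_\sigma)\le m$. For the same reason, a member which learns $g_\sigma$ is in $J_m(\tau)$ for all long $\tau\prec g_\sigma$. Its final program then gives condition 2. So every search terminates.

Run the stages in succession on one Turing machine, which writes down the strings $\tau$. If the searches of stage $r$ end at step $s_r$, put $x_{r+1}=2^{s_r}$. Then $|\tau|\le x_{r+1}$ for each string found in stage $r$. The index ${\rm idx}(y)$ of the interval containing $y\ge1$ is the number of stages whose searches end within $\log_2y$ steps. It is therefore computable in polynomial time.

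Let $h\in H$. Call $r$ *good* if $h{\restriction}x_r\in\Sigma_r$ and $h$ agrees with $g$ on $I_r$. Of any two consecutive large numbers, at least one is good. For good $r$, the string $\tau$ found for $h{\restriction}x_r$ is a prefix of $h$. So condition 1 gives (a).

For (b), let $c(h)=m$. On all long prefixes of $h$, the conjectures of the members of $J_m$ form one fixed finite set $F$ of programs for subfunctions of $h$. For large $y$, one of ${\rm idx}(y)+1$ and ${\rm idx}(y)+2$ is good. By condition 2, some program in $F$ then halts on $y$ within $x_{{\rm idx}(y)+3}$ steps. Let $u_F(y)$ be the output of the least program in $F$ which halts on $y$ within this time, and $0$ if there is none. Then $h$ is a finite variant of $u_F$. As $F$ ranges over all finite sets, the finite variants of the $u_F$ form a uniformly recursive family of total functions. ∎

**Corollary 2.5** *Let a team of size $n$ learn $[A\oplus\{g\}]$, and let $c\le m\le n$ on all finite variants of $g$. Then $[A]$ is the union of $m$ learnable classes. For Ex, one of them can be taken in* Num.

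**Proof** Take a bound $b$ for $[A\oplus\{g\}]$ from Fact 2.2 and apply Theorem 2.4. For $f\in[A]$ let
$$h_f(y)=\begin{cases}f(r)&\text{if }y\in I_{2r},\\ g(y)&\text{if }y\in I_{2r+1}.\end{cases}$$
Since ${\rm idx}$ is primitive recursive, $h_f\in[A\oplus\{g\}]$. Hence $h_f\in H$ and $1\le c(h_f)\le m$.

Let $C_j=\{f\in[A]:c(h_f)=j\}$. To learn $C_j$, compute longer and longer prefixes of $h_f$ from the data and feed them to $L_j$. Translate each conjecture $p$ into a program for $r\mapsto\varphi_p(x_{2r})$. For Ex, the class $C_m$ is in Num by Theorem 2.4(b), because $f(r)=h_f(x_{2r})$. ∎

It follows that the number of learners needed beyond the first is superadditive.

**Theorem 2.6** $t([A\oplus B])\ge t([A])+t([B])-1$.

**Proof** Let a team of size $n$ learn $[A\oplus B]$, which contains $[B]$. For $g\in[B]$, let $c^*(g)$ be the maximum of $c$ over the finite variants of $g$. Let $m\ge1$ be the minimum of $c^*$ on $[B]$. Corollary 2.5, applied to a function attaining this minimum, gives $t([A])\le m$.

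It remains to learn $B_j=\{g\in[B]:c^*(g)=j\}$ for $j=m,\dots,n$, since this gives $t([B])\le n-m+1$. On input $g{\restriction}x$, take the first pair $(\sigma,d)$ in a fixed enumeration with $\alpha_j(g_\sigma{\restriction}x)\le d$. For $g\in B_j$, this choice converges to a pair with $c(g_\sigma)\ge j$. As $c^*(g)=j$, equality holds, and so $L_j$ learns $g_\sigma$. Output the conjectures of $L_j$ on $g_\sigma$, patched below $|\sigma|$ with the values of $g$ once these have been read. ∎

The main theorem now follows.

**Theorem 2.7** *Let $n,k\ge1$ and $q=\lfloor(n-1)/k\rfloor$.*

(a) *If $n$ Ex-learners together learn $[S]_k$, then $[S]$ is the union of a class in* Num *and $q$ Ex-learnable classes.*

(b) *If $n$ BC-learners together learn $[S]_k$, then $[S]$ is the union of $q+1$ BC-learnable classes.*

**Proof** Theorem 2.6 and induction on $k$ give
$$t([S]_k)-1\ \ge\ k\,\bigl(t([S])-1\bigr).\tag{1}$$
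So a team of size $q+1$ learns $[S]$, which proves (b). For (a), apply Corollary 2.5 to this team with $g=0$ and $m=q+1$, noting that $[S\oplus\{0\}]=[S]$. ∎

**Corollary 2.8** (a) *For each $k\ge1$, a class $S$ is in* Num *iff $k$ Ex-learners together learn $[S]_k$ iff $[S]_k$ is Ex-learnable with some probability above $1/(k+1)$.*

(b) *Let $S=[S]_2$. Then $S$ is Ex-learnable with some positive probability iff it is in* Num, *and $S$ is BC-learnable with some positive probability iff it is BC-learnable.*

**Proof** If $S$ is in Num, so is $[S]_k$. The rest of (a) follows from Theorem 2.7 with $n=k$ and Pitt's theorem. In (b) one has $S=[S]_k$ for all $k$, so the same two results apply with $k$ as large as needed. ∎

For bounded classes, very little of the closure is needed. A *$k$-splice* of $S$ is a function $x\mapsto f_{p(x)}(x)$, where $f_0=0$, the functions $f_1,\dots,f_k$ are in $S$, and $p:\mathbb N\to\{0,\dots,k\}$ is computable in polynomial time.

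**Theorem 2.9** *Let $k\ge1$. A bounded class $S$ is in* Num *iff $k$ Ex-learners together learn all finite variants of the $k$-splices of $S$.*

**Proof** ($\Rightarrow$): These functions lie in $[S]_k$.

($\Leftarrow$): Suppose that $S$ is not in Num. A bound $b$ for $S$ dominates all finite variants of splices. For $j=0,\dots,k$ one constructs a $j$-splice $g_j$ such that $c\le k-j$ on all its finite variants. Then $c(g_k)=0$, which contradicts Fact 2.3.

Start with $g_0=0$. For $j<k$, apply Theorem 2.4 with $g=g_j$ and $m=k-j$. Let $N$ be the closure of $\{h\in H:c(h)=m\}$ under finite variants, so that $N$ is in Num. For $f\in S$, let $f^0$ equal $f$ on the even-numbered intervals and $g_j$ on the others. Define $f^1$ with the parities exchanged. Both are $(j+1)$-splices, and all their finite variants are in $H$.

One fixed operator recovers $f$ from $f^0\oplus f^1$. Since $S$ is not in Num, some $f^i$ with $f\in S$ is therefore outside $N$. On all its finite variants, $c\le m$ and $c\ne m$. Take it as $g_{j+1}$. ∎

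For $k=1$, the learner only has to cope with finitely many changes and with values being set to zero on a polynomial-time set. Boundedness cannot be omitted. The functions with primitive recursive graph form an unbounded class closed under splices and finite variants, and they are Ex-learnable by enumerating their graphs (compare [3]). Classes of sets are always bounded, and splices of sets are formed by unions and intersections. This gives a collapse which does not assume closure under any reducibility.

**Corollary 2.10** *Let a class of recursive sets contain the polynomial-time sets and be closed under finite unions and intersections. Its characteristic functions are Ex-learnable with some positive probability iff they form a class in* Num.

## 3 The Bounds Cannot be Improved

One class shows that Theorem 2.7 and Corollary 2.8(a) are sharp for all parameters. It comes from the diagonalization behind the non-union theorem [2, 3]. As in [5, 12], the learners use recursive trees containing the target function.

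The following consequence of compactness is used here and in Section 4. Let $T$ be the set of infinite branches of a recursive binary tree. If $h\notin\Theta_i(T)$, then at some level every node of the tree determines a value of $\Theta_i$ which contradicts $h$. This can be discovered from a finite part of $h$. So, given an effective list of such sets $\Theta_i(T)$, at least one of which contains $h$, the first one containing $h$ can be found in the limit.

**Theorem 3.1** *There is a class $Z$ of $\{0,1\}$-valued recursive functions such that $t_{\rm Ex}([Z]_k)=t_{\rm BC}([Z]_k)=k+1$ for all $k\ge1$.*

**Proof** Let $P_0,P_1,\dots$ list all predictors, and let $\sigma_{e,0}$ be empty. At time $s\ge1$, write $\sigma=\sigma_{e,s-1}$. Look for the least $y$ with $|\sigma|\le y<s$ such that $P_e(\sigma0^{y-|\sigma|})$ halts within $s$ steps. If there is one, let $a$ be the least bit different from the answer and put
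$$\sigma_{e,s}=\sigma\,0^{y-|\sigma|}\,a\,0^{s-y-1}.$$
In this case $e$ *acts*. Otherwise put $\sigma_{e,s}=\sigma$. If $e$ acts infinitely often, the strings converge to a function $z_e$, and a program for it is computable from $e$. Let $Z$ consist of these functions. It is nonempty, since the index of a total predictor acts infinitely often.

If $e$ acts infinitely often, then $P_e$ errs infinitely often on $z_e$. Otherwise there is a final string $\sigma$, and $P_e$ is undefined on almost all prefixes of $\sigma0^\infty\in[Z]$. So $t_{\rm BC}([Z])\ge2$, and (1) gives $t_{\rm BC}([Z]_k)\ge k+1$.

For the upper bound, let $T_e$ contain the binary functions $X$ such that, for every $s$, the string $X{\restriction}s$ consists of $\sigma_{e,s}$ followed by a string with at most one $1$. If $e$ acts infinitely often, then $T_e=\{z_e\}$. Otherwise every member of $T_e$ has finite support.

The team has members $j=0,\dots,k$. On $h\in[Z]_k$, each member finds in the limit the first tuple $(i,e_1,\dots,e_k)$ with $h\in\Theta_i(T_{e_1}\oplus\dots\oplus T_{e_k})$. Member $j$ selects the $j$ positions $v$ for which $e_v$ has acted most often so far. It lists programs for all functions $\Theta_i(X_1\oplus\dots\oplus X_k)$, where $X_v=z_{e_v}$ at the selected positions and $X_v$ has finite support at the others. On input $h{\restriction}x$ it outputs the first of the first $x$ programs not seen within $x$ steps to contradict the data, or a default value if there is none.

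Let $j$ be the number of positions $v$ for which $e_v$ acts infinitely often. The selection of member $j$ converges to these positions. Its final list consists of total programs and includes one for $h$. So this member Ex-learns $h$. ∎

**Corollary 3.2** *For no $n$ and $k$ can the number $q$ in Theorem 2.7 be lowered. Corollary 2.8(a) fails for $k+1$ learners and for probability $1/(k+1)$.*

**Proof** For $q=0$ there is nothing to lower. For $q\ge1$ let $S=[Z]_q$. Then $t_{\rm Ex}([S]_k)=qk+1\le n$, while $t_{\rm BC}([S])=q+1$. For the second claim, $Z$ is not in Num, yet choosing one of the $k+1$ learners at random learns $[Z]_k$ with probability $1/(k+1)$. ∎

## 4 Unions for Single Learners and for Teams

Ordinary Ex and BC are not closed under union [2, 3]; see [1] for the weaker closure properties which Ex retains. Hyperrobust Ex-learning is closed under union because it equals Num. Hyperrobust BC-learning is strictly more powerful [12], so it needs a different argument. The idea is to let each predictor predict the errors of the other.

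**Theorem 4.1** *If $A$ and $B$ are hyperrobustly BC-learnable, then so is $A\cup B$.*

**Proof** Let $P$ predict $[A]$, let $Q$ predict $[B]$, and let $b$ bound both classes. The operator $\Lambda_Q(X)(s)={\rm err}_Q(X{\restriction}s)$ is primitive recursive. Let $U_d$ be the set of functions $X$ such that

- $X(y)\le b(y)+d$ for all $y$, and
- $P$ errs neither on $X$ nor on $\Lambda_Q(X)$ at any position $\ge d$.

Define $V_d$ in the same way with $P$ and $Q$ exchanged. The sets $U_d$ cover $[A]$, since $f\in[A]$ implies $\Lambda_Q(f)\in[A]$. Likewise the sets $V_d$ cover $[B]$.

The main step is to show that each $f\in([A]\cup[B])\cap U_d$ is isolated in $U_d$. If $f\in[A]$, then $P$ is defined and correct on $f$ from some position $y_0\ge d$ on. A function $X\ne f$ extending $f{\restriction}y_0$ makes $P$ err at the first difference, so it is not in $U_d$.

If $f\in[B]$, then $\Lambda_Q(f)$ is eventually constant and hence lies in $[A]$. Choose $y_0\ge d$ such that, from $y_0$ on, $P$ is defined and correct on $\Lambda_Q(f)$, and $Q$ is defined and correct on $f$. Let $X\in U_d$ extend $f{\restriction}y_0$. Then $\Lambda_Q(X)$ and $\Lambda_Q(f)$ agree below $y_0$. A first difference between them would be an error of $P$ on $\Lambda_Q(X)$, so they agree everywhere. Thus $Q$ makes the same finite number of errors on $X$ as on $f$. All its errors on $f$ lie below $y_0$ and are also errors on $X$. A first difference between $X$ and $f$ would be one more. Hence $X=f$.

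By symmetry, the same holds for $V_d$. The sets $U_d$ and $V_d$ are the sets of infinite branches of a uniformly recursive list of trees with uniformly recursive bounds. One can now predict as in [12, Theorem 3.4]. Given $\sigma$, take the first tree containing $\sigma$. Search for a level above $|\sigma|$ at which its nodes extending $\sigma$ have exactly one value at position $|\sigma|$, and output this value.

On long prefixes $\sigma$ of $f\in[A]\cup[B]=[A\cup B]$, the tree chosen is the first one having $f$ as a branch, and $f$ is its only infinite branch through $\sigma$. By König's Lemma the search ends with the correct value. ∎

For teams, the union theorem fails. Theorem 2.7 saves one learner, and in general nothing more can be saved.

**Theorem 4.2** *Let $n,n'\ge1$. If $t_{\rm Ex}([A])\le n$ and $t_{\rm Ex}([B])\le n'$, then $t_{\rm Ex}([A\cup B])\le n+n'-1$. There are such classes with $t_{\rm BC}([A\cup B])=n+n'-1$.*

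**Proof** For the upper bound, apply Theorem 2.7(a) with $k=1$ to both classes and merge the two parts which are in Num.

For the lower bound, let $m=n+n'-2$. The case $m=0$ is trivial. For $m\ge1$, it suffices to construct classes $S_1,\dots,S_m$ with two properties:

(i) No team of $m$ predictors succeeds on $[S_1\cup\dots\cup S_m]$.

(ii) For each $j$, the members of $[S_j]$ which are not primitive recursive form an Ex-learnable class.

Indeed, one learner handles all primitive recursive functions. So one can take $A=\{0\}\cup\bigcup_{j<n}S_j$ and $B=\{0\}\cup\bigcup_{j\ge n}S_j$.

The construction builds a function $h_e$ defeating the $e$-th team of $m$ predictors. It also ensures that different functions $h_e$ have only primitive recursive images in common, as in the construction of minimal pairs (compare [10]).

*Moves.* Each $e$ has a current binary function $X_e$ of finite support and markers $\ell_{e,1},\dots,\ell_{e,m}$. Initially all of these are $0$. A *move of level $j$* at time $s$ either leaves $X_e$ unchanged or replaces it by $(X_e{\restriction}y)\,a\,0^\infty$, where $\ell_{e,j}\le y<s$ and $a$ is a bit. In both cases it sets $\ell_{e,1},\dots,\ell_{e,j}$ to $s$. A *$j$-option* is a sequence of moves which could be made at the present moment, with strictly increasing levels ending in $j$. Its *result* is the string $X_e{\restriction}s$ it would produce.

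*Construction.* A *requirement* is a number $R$ coding a tuple $(e,e',i,i',j,j',d)$ with $e\ne e'$ and $1\le j,j'\le m$. The component $d$ only provides arbitrarily large codes. Time $s$ has two parts.

1. Go through all $e<s$ and $j=1,\dots,m$. Look for $y\in[\ell_{e,j},s)$ and a bit $a$ such that at least $j$ members of team $e$ are seen within $s$ steps to err on $(X_e{\restriction}y)\,a$ at positions $\ge\ell_{e,j}$. If there is such a pair, make the move of level $j$ given by the least one. This is a *diagonal move*.

2. Go through the requirements $R<s$ which have not acted. Such an $R$ is *eligible* if $e$ has made more than $R$ diagonal moves of level $j$, and $e'$ more than $R$ of level $j'$. For eligible $R$, look for a $j$-option of $e$ with result $\eta$, a $j'$-option of $e'$ with result $\eta'$, and $x<s$, such that $\Theta_i(\eta)(x)$ and $\Theta_{i'}(\eta')(x)$ are computed from these strings within $s$ steps and differ. If they exist, $R$ *acts* by carrying out the first such pair of options.

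All searches are bounded, so the construction up to time $s$ is primitive recursive in $s$.

*The limit functions.* Fix a moment of time $s$. The later moves of $e$ which use a position $y<s$ have strictly increasing levels, and no other move affects $X_e{\restriction}s$. Hence $h_e=\lim X_e$ exists. Since markers never decrease, these at most $m$ moves could also be made at once, and they would produce $h_e{\restriction}s$. Appending, if necessary, a move which leaves $X_e$ unchanged gives the following.

> $(*)$ If $e$ makes no further move of level above $j$, then both the current $X_e{\restriction}s$ and $h_e{\restriction}s$ are results of $j$-options. Moreover, a move of level $j$ made now fixes $X_e{\restriction}s$ permanently.

Let the *type* of $e$ be the largest level at which $e$ makes infinitely many diagonal moves, or $0$ if there is none. Only finitely many requirements which name $e$ with a level above its type become eligible, and each acts at most once. So $e$ makes only finitely many moves of level above its type.

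For type $0$, the function $h_e$ therefore has finite support. For type $j\ge1$, by $(*)$, a program for $h_e$ can be computed from $e$, $j$ and the time of the last move of level above $j$. Given $e$ and $j$, this program can be found in the limit. Put
$$S_j=\{0\}\cup\{h_e: e\text{ has type }j\}.$$

*Proof of* (i). Every $h_e$ lies in $[S_1\cup\dots\cup S_m]$. Let $e$ have type $j$. If $j\ge1$, each late diagonal move of level $j$ leaves permanent errors of $j$ members, and successive moves do so in disjoint intervals. So at least $j$ members of team $e$ err infinitely often on $h_e$. This holds trivially for $j=0$.

Suppose that some member predicts $h_e$. It is not among those $j$ members, so $j<m$. Let $\ell$ be the final value of $\ell_{e,j+1}$. For large $y$, the $j$ members all err on $h_e$ within $[\ell,y)$, and the successful member outputs $h_e(y)$ on $h_e{\restriction}y$. Fix such a $y$. Then $y$ and $a=1-h_e(y)$ permit a diagonal move of level $j+1$ at all large times. This contradicts the definition of the type.

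*Common images.* Let $f=\Theta_i(h_e)=\Theta_{i'}(h_{e'})$ with $e\ne e'$. The claim is that $f$ is primitive recursive. This is clear if one of the types $j,j'$ of $e,e'$ is $0$. Otherwise choose a requirement $R$ coding $(e,e',i,i',j,j',d)$ which exceeds every time at which $e$ or $e'$ moves above its type. Then $R$ is eventually eligible. It never acts, since by $(*)$ the disagreement would be permanent.

There is a primitive recursive function $s(x)>x$ such that, for every binary $X$, both $\Theta_i(X)(x)$ and $\Theta_{i'}(X)(x)$ are computed from $X{\restriction}s(x)$ within $s(x)$ steps. For large $x$, consider the moment of time $s(x)$ at which $R$ is examined. By $(*)$, the current $X_e{\restriction}s(x)$ and the string $h_{e'}{\restriction}s(x)$ are results of options considered by $R$. As $R$ does not act,
$$\Theta_i(X_e)(x)=\Theta_{i'}(h_{e'})(x)=f(x).$$
The left side is a primitive recursive function of $x$, which proves the claim.

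*Proof of* (ii). Let $X_{e,s}$ be $X_e$ at the end of time $s$. Let $T_e$ contain the binary $X$ such that, for every $s$, the string $X{\restriction}s$ consists of a prefix of $X_{e,s}$ followed by a string with at most $m$ ones. At most $m$ later moves affect $X_{e,s}{\restriction}s$, so $h_e\in T_e$. If $X\in T_e$ first differs from $h_e$ at $y$, then taking $s$ large shows that $X$ has at most $m$ ones from $y$ on. So all members of $T_e$ other than $h_e$ have finite support.

Let $f=\Theta_{i'}(h_{e'})$, where $e'$ has type $j$ and $f$ is not primitive recursive. The learner finds in the limit the first pair $(i,e)$ with $f\in\Theta_i(T_e)$. Images of functions with finite support are primitive recursive, so $f=\Theta_i(h_e)$. By the claim on common images, $e=e'$. Hence $e$ has type $j$, and the learner obtains in the limit a program for $h_e$ and from it one for $f$. ∎

**Corollary 4.3** *For both Ex and BC, the classes hyperrobustly learnable by teams of size $n$ are closed under union iff $n=1$.*

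## 5 Conclusion

The collapse of hyperrobust Ex-learning to Num is the first case of an exact trade-off between the size of a team and the number of arguments of the operators. For a class outside Num, the $k$-ary closure requires at least $k+1$ Ex-learners, and one class attains this value for every $k$. On classes closed under binary operators, teams and randomization add nothing to enumeration in the case of Ex, and nothing to a single learner in the case of BC.

Two questions about BC remain open. The first is whether BC-learnability of $[S]$ implies that of $[S]_2$, which would strengthen Theorem 4.1. The second is whether the upper bound $n+n'-1$ of Theorem 4.2 also holds for BC-teams. Theorem 4.1 confirms this for $n=n'=1$.
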